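# Global Convergence and Exact Worst-Case Rates of Aligned, Damped Orthogonal Iteration

Claude

*Autonomous unpublished manuscript*

## Abstract

A proper orthogonal decomposition (POD) basis inside a trained model has to follow a changing covariance without jumping. Ouyang, Ke, and Wang (2026) achieve this by averaging the basis with a Procrustes-aligned step of orthogonal iteration. They prove convergence in an unspecified neighborhood of the POD subspace, with any factor larger than $\rho=1-\alpha(1-\lambda_{K+1}/\lambda_K)$, where $\alpha$ is the averaging weight. We prove that the same update converges from almost every start, with the factor $\rho$ itself. Whenever the largest principal angle is at most $\pi/4$, we determine the exact worst-case angle after every number of steps, for every covariance and in every dimension. A random start enters this region within $O(\alpha^{-1}\log(1/\delta))$ steps with probability $1-\delta$, where the constant depends on the covariance. The classical rank condition on the start, which guarantees convergence without damping, remains sufficient exactly when the retained eigenvalues are all equal or the discarded eigenvalues are all equal. Finally, we compute the exact worst-case lag behind a moving covariance.

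## 1 Introduction

POD describes a field by its coordinates in the leading $K$-dimensional eigenspace of a covariance matrix. When the field first passes through a learned map, this eigenspace moves during training. The OPINE method of Ouyang et al. (2026) follows it with a damped update: one step of orthogonal iteration is rotated to match the current basis, and the two bases are averaged with weights $\alpha$ and $1-\alpha$. Their Theorem 1 shows that the POD subspace attracts all sufficiently close starts.

That guarantee comes from a linearization. It gives no size for the neighborhood, and so leaves open whether the neighborhood shrinks with the dimension, the spectral gap, or $\alpha$. Their tracking bound inherits the same unknown radius. The classical global theory of orthogonal iteration does not settle the question, because the damped update does not multiply the subspace by a fixed matrix. Some classical conclusions actually fail: the largest principal angle can increase, and a start that satisfies the usual rank condition can converge to the wrong subspace.

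Our approach is to study the averaging step geometrically. Alignment makes the difference of the two bases orthogonal to their sum, which reduces the worst case in any dimension to a planar problem. Far from the target, the update increases a log-determinant and can compress volume only at a bounded rate, which limits the time that a random start spends near saddle points. We obtain the following results.

- **Exact rate:** the angle decreases whenever its tangent is at most $\sqrt{\lambda_K/\lambda_{K+1}}$, a radius of optimal order. For angles up to $\pi/4$, we find the exact worst case at every step, and the tangent contracts by $\rho$ (Section 4.1).
- **Global convergence:** every orbit converges, and almost every orbit converges to the POD subspace, after a waiting time with an exponential tail on the scale $1/\alpha$ (Section 4.2). We also characterize the spectra for which the rank condition suffices, and give them an explicit global rate (Section 4.3).
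- **Tracking:** we give an explicit admissible drift and the exact worst-case lag (Section 4.4).

## 2 Related Work

Our analysis draws on three areas: subspace iteration and tracking, convexity of principal angles, and escape from saddle points.

**Subspace iteration and tracking.** Undamped orthogonal iteration converges from every start whose projection onto the dominant eigenspace has full rank (Golub & Van Loan, 2013). Several tracking algorithms are variants of it (Hua et al., 1999), and the log-determinant that we use as a Lyapunov function appears in the criterion of Miao & Hua (1998). Alimisis & Vandereycken (2022) and Wang et al. (2026) prove nonasymptotic rates in explicit regions for gradient methods on the block Rayleigh quotient. Those methods take a scalar step along a gradient or an average of gradients, whereas alignment produces a matrix-valued step, so their results do not cover this update. To our knowledge, the local theorem of Ouyang et al. (2026) is the only earlier convergence result for it.

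**Convexity of principal angles.** The spectral-norm distance in a unitary group is convex along geodesics in suitable balls (Andruchow & Larotonda, 2010; Miglioli, 2021). Our midpoint estimate, Lemma 5, is a Grassmannian form of this known phenomenon, and we include a direct proof. For $\alpha\ne1/2$, the averaged basis generally leaves the geodesic, so Theorem 1 needs a further argument.

**Escape from saddle points.** Randomly initialized gradient descent avoids strict saddles (Lee et al., 2016), although escape can be very slow (Du et al., 2017). We use the finite-length argument of Absil et al. (2005) and the comparison of two nearby orbits from Jin et al. (2017). Our volume estimate follows the pattern of the Jacobian inequalities for displacement interpolation (Cordero-Erausquin et al., 2001).

## 3 Method

### 3.1 Subspace Update

**Notation.** Let $C\succeq0$ be an $N\times N$ matrix with orthonormal eigenvectors $v_i$ and eigenvalues $\lambda_1\ge\dots\ge\lambda_N$. Assume $1\le K<N$ and $\lambda_K>\lambda_{K+1}$. We allow $C$ to be singular. Put $V_K=[v_1,\dots,v_K]$, $\mathcal V=\operatorname{span}(V_K)$, and
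$$
\mu=\lambda_{K+1}/\lambda_K,\qquad \rho=1-\alpha(1-\mu),\qquad d=K(N-K).
$$
We measure the distance between $K$-dimensional subspaces by their largest principal angle. This is a metric, it is unchanged by passing to orthogonal complements, and its sine is the spectral norm of the difference of the two projectors. Write $\vartheta(\mathcal U)$ for the distance from $\mathcal U$ to $\mathcal V$.

Let $Q$ be an orthonormal basis of $\mathcal U$. The *rank condition* is that $V_K^\top Q$ is nonsingular, or equivalently $\vartheta(\mathcal U)<\pi/2$. It implies the classical bound
$$
\tan\vartheta(C\mathcal U)\le\mu\tan\vartheta(\mathcal U). \tag{1}
$$

The update is defined on the set $\mathcal D$ of subspaces for which $CQ$ has full column rank. This set is open and contains every subspace that satisfies the rank condition. Let $\widetilde Q$ be an orthonormal basis of $C\mathcal U$. Let $Q'=\widetilde QR$, where $R$ is the Procrustes rotation, that is, the orthogonal matrix that makes $Q^\top Q'$ symmetric positive semidefinite. For $\alpha\in(0,1]$, the update of Ouyang et al. (2026) is
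$$
\Phi_\alpha(\mathcal U)=\operatorname{span}\bigl[(1-\alpha)Q+\alpha Q'\bigr]. \tag{2}
$$
We write $\mathcal U_t=\Phi_\alpha^t(\mathcal U_0)$ and $\vartheta_t=\vartheta(\mathcal U_t)$.

### 3.2 Graph Form

Complete $Q$ to an orthogonal matrix $[Q,Q_\perp]$, and call $X$ the *graph coordinate* of $\operatorname{span}(Q+Q_\perp X)$. For $\mathcal U\in\mathcal D$, put
$$
A=Q^\top CQ\succ0,\qquad Z=Q_\perp^\top CQA^{-1},\qquad S=(I+Z^\top Z)^{-1/2}.
$$
Then $CQA^{-1}=Q+Q_\perp Z$. Thus $CQA^{-1}S$ is an orthonormal basis of $C\mathcal U$, and its product with $Q^\top$ is $S\succ0$. Uniqueness of the polar decomposition gives
$$
Q'=CQA^{-1}S,\qquad Q^\top Q'=S. \tag{3}
$$
Multiplying the basis in (2) on the right by $((1-\alpha)I+\alpha S)^{-1}$, we obtain
$$
\Phi_\alpha(\mathcal U)=\operatorname{span}(Y),\qquad Y=Q+Q_\perp ZD,\qquad D=\alpha\bigl(\alpha I+(1-\alpha)S^{-1}\bigr)^{-1}. \tag{4}
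$$
The matrix $D$ commutes with $Z^\top Z$, and $\alpha S\preceq D\preceq I$. The formula is smooth in $(\alpha,\mathcal U)\in[0,1]\times\mathcal D$ and continuous in $C$, and $\Phi_0$ is the identity.

The singular values of $Z$ are $\tan\omega_i$, where $\omega_i$ are the principal angles between $\mathcal U$ and $C\mathcal U$. The matrix $ZD$ has the same singular vectors and the singular values $\tan\phi(\omega_i)$, where
$$
\phi(\omega)=\arg(1-\alpha+\alpha e^{i\omega}),\qquad |\omega|\le\pi/2 .
$$
This function is odd. With $r_\omega=|1-\alpha+\alpha e^{i\omega}|^2\in[\tfrac12,1]$,
$$
\phi'=\frac{\alpha(\alpha+(1-\alpha)\cos\omega)}{r_\omega}\in(0,2\alpha],\qquad
1-\phi'=\frac{(1-\alpha)(1-\alpha+\alpha\cos\omega)}{r_\omega}\ge(1-\alpha)^2. \tag{5}
$$

### 3.3 Random Starts

A *random start* is the span of an $N\times K$ standard Gaussian matrix. Its law $\nu$ is the normalized Riemannian volume on the Grassmann manifold. In the eigenbasis of $C$, we have $\tan\vartheta_0=\|G_2G_1^{-1}\|$, where $G_1$ and $G_2$ are independent Gaussian blocks with $K$ and $N-K$ rows.

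We use the bounds $\Pr(\sigma_{\min}(G_1)\le\epsilon)\le\sqrt K\epsilon$ (Edelman, 1988) and $\mathbb E\|G_2\|\le\sqrt{N-K}+\sqrt K$ (Davidson & Szarek, 2001). Conditioning on $G_2$ gives
$$
\Pr(\tan\vartheta_0\ge x)\le\sqrt{2NK}/x. \tag{6}
$$
In particular, $\nu(\mathcal D)=1$.

## 4 Analysis of the Subspace Update

The local theory leaves four questions open: how fast the angle contracts, and in how large a region (**Q1**; Section 4.1); what happens from a random start (**Q2**; Section 4.2); whether the rank condition still guarantees convergence (**Q3**; Section 4.3); and how much drift the update can follow (**Q4**; Section 4.4).

### 4.1 Worst-Case Contraction

For $0\le a<\pi/2$ and $b=\arctan(\mu\tan a)$, define
$$
h(a)=a-\phi(a-b)=\arg\bigl((1-\alpha)e^{ia}+\alpha e^{ib}\bigr). \tag{7}
$$
This is the update of the angle when $N=2$ and $K=1$. By (5), it is nondecreasing in $a$ and in $\mu$. The planar case turns out to be the worst one (Q1).

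**Theorem 1 (Exact worst-case contraction).** *Let $\alpha\in(0,1]$, $\vartheta_0<\pi/2$, and $\mu\tan^2\vartheta_0\le1$.*

*(a) The iterates converge to $\mathcal V$, and $\vartheta_{t+1}<\vartheta_t$ whenever $\vartheta_t>0$.*

*(b) If $\vartheta_0\le\pi/4$ or $\alpha\ge1/2$, then for all $t\geq1$,*
$$
\vartheta_t\le h^{t}(\vartheta_0),\qquad \tan\vartheta_t\le\rho^{\,t}\tan\vartheta_0,
$$
*where $h^t$ is the $t$-fold iterate of $h$. For every $C$ and every such $\vartheta_0$, some start attains the first bound for all $t$. The factor $\rho$ in the second bound cannot be decreased.*

**Proof.** Let $a=\vartheta(\mathcal U)\in(0,\pi/2)$ satisfy $\mu\tan^2a\le1$, and let $b$ be as in (7). Then $a+b\le\pi/2$, and $\vartheta(C\mathcal U)\le b$ by (1). Every vector of $\Phi_\alpha(\mathcal U)$ is a multiple of some
$$
y=(1-\alpha)x+\alpha x',\qquad x=Qc,\quad x'=Q'c,\quad \|c\|=1.
$$
By (3), the angle $\omega$ between $x$ and $x'$ is less than $\pi/2$. We bound the angle $\angle(y,\mathcal V)$ in two cases.

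*Short chords.* Suppose $\omega\le a-b$. The angle between $y$ and $x'$ is $\omega-\phi(\omega)$, which is nondecreasing in $\omega$. The triangle inequality gives
$$
\angle(y,\mathcal V)\le b+(a-b)-\phi(a-b)=h(a).
$$

*Long chords.* Suppose $\omega>a-b$, and put $\Delta=x-x'$. Since $S$ is symmetric, $(Q+Q')^\top(Q-Q')=0$. Hence $\Delta$ is orthogonal to $\mathcal M=\operatorname{span}(Q+Q')$. Lemma 5 in Appendix A gives $\vartheta(\mathcal M)\le(a+b)/2$, so $\Delta$ lies within angle $(a+b)/2$ of $\mathcal V^\perp$.

Let $J=2V_KV_K^\top-I$, so that $z^\top Jz=\|z\|^2\cos2\angle(z,\mathcal V)$ for every $z\ne0$. Then $-\Delta^\top J\Delta\ge\|\Delta\|^2\cos(a+b)$. Put
$$
s=\alpha(1-\alpha)\|\Delta\|^2,\qquad m=(1-\alpha)\cos2a+\alpha\cos2b.
$$
We have $\|y\|^2=1-s$ and
$$
y^\top Jy=(1-\alpha)x^\top Jx+\alpha x'^\top Jx'-\alpha(1-\alpha)\Delta^\top J\Delta .
$$
Therefore
$$
\cos2\angle(y,\mathcal V)\ge\ell(s):=\frac{m+s\cos(a+b)}{1-s}. \tag{8}
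$$
Here $s_0\le s\le2\alpha(1-\alpha)$, where $s_0=2\alpha(1-\alpha)(1-\cos(a-b))$. For the planar vectors $x=(\cos a,\sin a)$ and $x'=(\cos b,\sin b)$, with $J=\operatorname{diag}(1,-1)$, every estimate leading to (8) is an equality. Hence $\ell(s_0)=\cos2h(a)$.

If $m\ge0$, then $\ell$ is nondecreasing, so $\angle(y,\mathcal V)\le h(a)<a$. Since $\cos2b\ge|\cos2a|$, this case includes both $a\le\pi/4$ and $\alpha\ge1/2$.

If $m<0$, then $\cos2a<0$ and $\alpha<1/2$, and
$$
\ell(s)\ge\frac m{1-s}\ge\frac{(1-2\alpha)\cos2a}{1-2\alpha+2\alpha^2}>\cos2a .
$$
Thus $\angle(y,\mathcal V)<a$ in this case too.

*Iteration.* Maximizing over the unit sphere of vectors $c$ proves the strict decrease. By continuity, any limit point $\mathcal U_*$ of the orbit satisfies $\vartheta(\Phi_\alpha(\mathcal U_*))=\vartheta(\mathcal U_*)$, and so equals $\mathcal V$. This proves (a).

Under the hypothesis of (b), we have shown $\vartheta_{t+1}\le h(\vartheta_t)$, and monotonicity of $h$ gives the first bound. Because $\cos b\ge\cos a$,
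$$
\tan h(a)=\frac{(1-\alpha)\cos a\tan a+\alpha\cos b\tan b}{(1-\alpha)\cos a+\alpha\cos b}\le(1-\alpha)\tan a+\alpha\tan b=\rho\tan a,
$$
which gives the second.

*Equality.* The update sends $\operatorname{span}(v_1,\dots,v_{K-1},\,v_K\cos a+v_{K+1}\sin a)$ to the subspace of the same form with angle $h(a)$. Finally, $h'(0)=\rho$. $\square$

The radius $\mu^{-1/2}$ for the tangent has the optimal order among radii on which the angle decreases for all $\alpha$. Indeed, for all small $\mu$, the angle can increase at $\tan\vartheta=12\mu^{-1/2}$.

To see this, take $N=4$, $K=2$, $l=(1,\sqrt3)^\top/2$, $p=(1,-\sqrt3)^\top/2$, and $P=pp^\top+\eta(I-pp^\top)$ with a small fixed $\eta>0$. Set
$$
C=\begin{pmatrix}P^{-1}&0\\0&\mu\, ll^\top\end{pmatrix},\qquad
Q=\begin{pmatrix}I\\T\end{pmatrix}(I+T^\top T)^{-1/2},\qquad T=\mu^{-1/2}T_0,\quad T_0=\operatorname{diag}(12,2).
$$
We may take $\widetilde Q$ of the same form, with $T$ replaced by $\mu^{1/2}ll^\top T_0P$. As $\mu\to0$,
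$$
\mu^{-1/2}Q^\top\widetilde Q\to T_0^{-1}(I+T_0ll^\top T_0P).
$$
The limit has positive determinant and trace $\frac7{12}-\frac34+O(\eta)<0$. Its orthogonal polar factor is therefore a rotation with negative diagonal entries. It follows that $(V_K^\top Q')_{11}<0$ for small $\mu$, where the first two coordinate vectors serve as the basis $V_K$ of $\mathcal V$.

For $y=(1-\alpha)Qe_1+\alpha Q'e_1$, the quantity $\cos^2\angle(y,\mathcal V)$ equals $\cos^2\vartheta$ at $\alpha=0$. Its derivative there is $2\cos\vartheta\,(V_K^\top Q')_{11}-2\cos^2\vartheta\,S_{11}<0$. So the largest angle increases for small $\alpha$.

### 4.2 Global Convergence

Since the angle is not monotone everywhere, the global analysis (Q2) uses the captured variances instead.

**Theorem 2 (Global convergence).**

*(a) Let $\alpha\in(0,1]$ and $\mathcal U_0\in\mathcal D$. The iterates remain in $\mathcal D$, each ordered eigenvalue of $A=Q^\top CQ$ is nondecreasing along them, and they converge to an invariant subspace of $C$.*

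*(b) For every $\bar\alpha\in(0,1)$ there is a constant $M=M(C,K,\bar\alpha)$ with the following property. For all $\alpha\in(0,\bar\alpha]$ and $\delta\in(0,1/2]$, a random start satisfies, with probability at least $1-\delta$,*
$$
\tan\vartheta_t\le\rho^{\,t-t_0}\qquad\text{for all }t\ge t_0=\Bigl\lceil\frac M\alpha\log\frac1\delta\Bigr\rceil .
$$
*In particular, for each $\alpha\in(0,1)$, almost every start converges to $\mathcal V$ with $\tan\vartheta_t=O(\rho^t)$.*

**Proof.** No constant below depends on $\alpha$.

*Ascent.* By (4), $Q^\top CY=A(I+DZ^\top Z)$ and $Y^\top Y=I+D^2Z^\top Z$. Also $C\succeq CQA^{-1}Q^\top C$, because $C^{1/2}QA^{-1}Q^\top C^{1/2}$ is an orthogonal projector. In the orthonormal basis $Y(Y^\top Y)^{-1/2}$, the new matrix $A^+$ therefore satisfies
$$
A^+\succeq GAG,\qquad G=(I+DZ^\top Z)(I+D^2Z^\top Z)^{-1/2},\qquad G^2\succeq I+DZ^\top Z .
$$
The matrix $GAG$ has the same eigenvalues as $A^{1/2}G^2A^{1/2}\succeq A$. This proves the monotonicity of the eigenvalues and the invariance of $\mathcal D$.

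Let $F(\mathcal U)=\log\det A$ and $\omega(\mathcal U)=\arctan\|Z\|$. Using $D\succeq\alpha S$ and (5), we obtain
$$
F(\Phi_\alpha(\mathcal U))-F(\mathcal U)\ge\log(1+\alpha\sin^2\omega)\ge\frac{\alpha\omega^2}5,\qquad
\operatorname{dist}(\mathcal U,\Phi_\alpha(\mathcal U))=\phi(\omega)\le2\alpha\omega . \tag{9}
$$

*Finite length.* Any nonempty set $\mathcal K=\{F\ge f_0\}$ is compact in $\mathcal D$ and forward invariant. We show that all orbits in $\mathcal K$ have length at most some $L<\infty$.

The function $F$ is real analytic, and its gradient in graph coordinates is $2Z$. Its critical points are the invariant subspaces in $\mathcal D$, so it has finitely many critical values. Let $g(u)$ be the distance from $u\in\mathbb R$ to the set of these values.

The Łojasiewicz inequality states that near any point $p$, a real-analytic function satisfies $\|\nabla F\|\ge c|F-F(p)|^\sigma$ for some $c>0$ and $\sigma\in(0,1)$ (see Absil et al., 2005). By compactness, there are $c_1$ and $\sigma\in[1/2,1)$ such that $g(F)^\sigma\le c_1\omega$ on $\mathcal K$.

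Write $F_t$ and $\omega_t$ for the values along an orbit in $\mathcal K$. Taylor's formula and the step bound in (9) give $F_{t+1}-F_t\le c_2\omega_t^2$. Since $g$ is 1-Lipschitz and $\sigma\ge1/2$, it follows that $g(u)^\sigma\le c_3\omega_t$ for all $u\in[F_t,F_{t+1}]$. If $\omega_t>0$, then (9) yields
$$
\operatorname{dist}(\mathcal U_t,\mathcal U_{t+1})\le\frac{10(F_{t+1}-F_t)}{\omega_t}\le10c_3\int_{F_t}^{F_{t+1}}g(u)^{-\sigma}\,du .
$$
If $\omega_t=0$, the orbit is constant from then on. Summing gives the bound $L=10c_3\int_{f_0}^{\max F}g^{-\sigma}<\infty$. Taking $f_0=F(\mathcal U_0)$ shows that every orbit converges. By (9), the limit has $Z=0$, which proves (a).

*Entry into a compact set.* From now on let $f_0=K\log(\lambda_+/2)$, where $\lambda_+$ is the smallest positive eigenvalue of $C$. If $\omega(\mathcal U)\le\pi/4$, every vector of $\mathcal U$ is within $\pi/4$ of the range of $C$. Then $A\succeq(\lambda_+/2)I$, so $\mathcal U\in\mathcal K$.

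Outside $\mathcal K$, each step therefore increases $F$ by at least $\alpha/10$. Since $F_0\ge K\log(\lambda_K\cos^2\vartheta_0)$, the event $\mathcal U_n\notin\mathcal K$ forces $\tan\vartheta_0\ge e^{\alpha n/(20K)}$. By (6),
$$
\Pr(\mathcal U_n\notin\mathcal K)\le\sqrt{2NK}\,e^{-\alpha n/(20K)}. \tag{10}
$$

*Slow orbits are rare.* Let $\mathcal K'=\mathcal K\cap\{\vartheta\ge\pi/4\}$. For $r>0$, let $\mathcal E_n$ be the set of $\mathcal U\in\mathcal K'$ whose first $n$ iterates stay within distance $r$ of $\mathcal U$. We claim that for suitable $r,c_4,M_1>0$,
$$
\nu(\mathcal E_n)\le M_1e^{-c_4\alpha n}\qquad\text{for all }n. \tag{11}
$$
By compactness and the Lebesgue number lemma, it suffices to give each $\mathcal W\in\mathcal K'$ a neighborhood such that the points remaining in it for $n$ steps obey a bound of this form.

If $\mathcal W$ is not invariant, choose a neighborhood on which $F$ is bounded and $\omega$ is bounded away from zero. By (9), no orbit remains there once $\alpha n$ exceeds a constant.

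If $\mathcal W$ is invariant, use graph coordinates $E$ over $\mathcal W$. Near $E=0$ we can write $\Phi_\alpha(E)=E+\alpha\Psi(\alpha,E)$, with $\Psi$ smooth for $\alpha\in[0,1]$. Equation (15) in Appendix B, with $Z=0$, gives
$$
\partial_E\Psi(\alpha,0)=\mathcal L-I,\qquad \mathcal LE=(Q_\perp^\top CQ_\perp)EA^{-1}.
$$
The operator $\mathcal L$ is symmetric positive semidefinite. Since $\mathcal W\ne\mathcal V$, the space $\mathcal W$ contains an eigenvector with eigenvalue at most $\lambda_{K+1}$, and $\mathcal W^\perp$ contains one with eigenvalue at least $\lambda_K$. Hence $\mathcal L$ has eigenvalues above $1$. Let $1+\kappa$ be the smallest of them.

Choose a Frobenius ball around $0$ on which $\|\partial_E\Psi-(\mathcal L-I)\|\le\kappa/4$ for all $\alpha$. Split the difference $\xi$ of two points of the ball as $\xi_++\xi_-$, according to the eigenvalues of $\mathcal L$ above $1$ and at most $1$. If $\|\xi_-\|_F\le\|\xi_+\|_F$, the difference $\xi'$ of their images satisfies
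$$
\|\xi'_+\|_F\ge(1+\alpha\kappa/2)\|\xi_+\|_F\ge\|\xi_-\|_F+(\alpha\kappa/2)\|\xi_+\|_F\ge\|\xi'_-\|_F .
$$
This estimate can be iterated while both orbits stay in the ball. On each line parallel to a fixed leading eigenvector of $\mathcal L$, the points that stay for $n$ steps thus form a set of diameter $O((1+\alpha\kappa/2)^{-n})$. Since $1+\alpha\kappa/2\ge(1+\kappa/2)^\alpha$, Fubini's theorem proves (11).

*Checkpoints.* By Lemma 6 in Appendix B, the law of $\mathcal U_t$ has density at most
$$
(1-\alpha)^{-2dt}\le e^{2d\alpha t/(1-\bar\alpha)}
$$
with respect to $\nu$. Fix integers $k>L/r$ and $q$ with $c_4(q-1)\ge1+2d/(1-\bar\alpha)$, and put $n_j=q^jn$.

Suppose that $\mathcal U_n\in\mathcal K$ and $\vartheta_{n_k}>\pi/4$. By Theorem 1, the orbit lies in $\mathcal K'$ from time $n$ to time $n_k$. On one of the $k$ intervals $[n_j,n_{j+1}]$ it has length less than $r$, so $\mathcal U_{n_j}\in\mathcal E_{(q-1)n_j}$. For each $j$, the density bound and (11) show that this has probability at most $M_1e^{-\alpha n_j}$. Together with (10),
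$$
\Pr(\vartheta_{q^kn}>\pi/4)\le M_2e^{-\alpha n/(20K)},\qquad M_2=kM_1+\sqrt{2NK}.
$$
Take $n=\lceil20K\alpha^{-1}\log(M_2/\delta)\rceil$. Then $q^kn\le t_0$ for a suitable $M$, and Theorem 1(b) completes the proof. $\square$

Part (a) applies directly to the nested coordinates of OPINE. For a fixed map, the variance captured by the ordered prefix of length $j$ is the sum of the $j$ largest eigenvalues of $A$. No update can therefore increase the transformed projection error of any prefix.

The constant $M$ can be avoided by a short undamped initialization. By (1) and (6), $\lceil(1-\mu)^{-1}\log(\sqrt{2NK}/\delta)\rceil$ undamped steps bring a random start within $\pi/4$ of $\mathcal V$ with probability at least $1-\delta$. Theorem 1 then applies for every $\alpha$.

### 4.3 The Rank Condition

Without damping, every start that satisfies the rank condition converges to $\mathcal V$. With damping, this holds only for two families of spectra (Q3).

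**Theorem 3 (When the rank condition suffices).** *Let $\alpha\in(0,1)$. Every start with $\vartheta_0<\pi/2$ converges to $\mathcal V$ if and only if $\lambda_1=\lambda_K$ or $\lambda_{K+1}=\lambda_N$. In these cases,*
$$
\tan^2\vartheta_t\le W(\mathcal U_t)\le\rho^{\,t}\,W(\mathcal U_0),\qquad W(\mathcal U)=\det(V_K^\top Q)^{-2}-1. \tag{12}
$$

**Proof.** Let $\theta_i$ be the principal angles between $\mathcal U$ and $\mathcal V$. Then $W(\mathcal U)=\prod_i(1+\tan^2\theta_i)-1$, which gives the first inequality in (12).

*Equal retained eigenvalues.* Scale $C$ so that $\lambda_1=\lambda_K=1$. Put $B=V_K^\top Q$ and $H=A^{-1}-I\succeq0$. Since $Y=Q+(CQA^{-1}-Q)D$, we have $V_K^\top Y=B(I+HD)$.

From $C^2\preceq C$ we get $I+Z^\top Z=A^{-1}Q^\top C^2QA^{-1}\preceq A^{-1}$. Thus $Z^\top Z\preceq H$ and $S^{-1}\preceq S^{-2}\preceq I+H$, so $D\succeq\alpha(I+(1-\alpha)H)^{-1}$.

The function $\det(I+P_1P_2)$ is nondecreasing in each positive semidefinite argument. The matrix $B^+$ of the next iterate therefore satisfies
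$$
\frac{\det(B^+)^2}{\det(B)^2}=\frac{\det(I+HD)^2}{\det(I+Z^\top ZD^2)}\ge\det(I+HD)\ge\frac{\det(I+H)}{\det(I+(1-\alpha)H)}=\frac1{\det(I-\alpha(I-A))}.
$$
Since $I-A\succeq(1-\mu)(I-B^\top B)$,
$$
\det(B^+)^{-2}\le\prod_i\frac{1-\alpha(1-\mu)\sin^2\theta_i}{\cos^2\theta_i}=\prod_i(1+\rho\tan^2\theta_i)\le1+\rho W(\mathcal U).
$$
This proves (12).

*Equal discarded eigenvalues.* First suppose $C\succ0$, so that $(C\mathcal U)^\perp=C^{-1}\mathcal U^\perp$. The complement of the graph of $X$ over $\mathcal U$ is the graph of $-X^\top$ over $\mathcal U^\perp$. The map $Z\mapsto ZD$ acts only on singular values, so it commutes with $Z\mapsto-Z^\top$.

Hence $\mathcal U_t^\perp$ follows the update for $C^{-1}$ in dimension $N-K$. That problem has equal retained eigenvalues, the same $\mu$, and the same nonzero principal angles, so the first case applies. For singular $C$, apply the one-step inequality to $C+\eta I$ and let $\eta\downarrow0$.

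*A step that restores rank.* Now suppose $\lambda_1>\lambda_K$ and $\lambda_{K+1}>\lambda_N$. Put
$$
u=\frac{v_1+v_K}{\sqrt2},\qquad w_\pm=\frac{v_{K+1}\pm v_N}{\sqrt2},\qquad a=\frac{\lambda_{K+1}+\lambda_N}2,\qquad b=\frac{\lambda_{K+1}-\lambda_N}2,
$$
so that $0<b\le a$. Let $\mathcal W\in\mathcal D$ have the basis $q_1=(u+w_-)/\sqrt2$, $q_2=w_+$, $v_2,\dots,v_{K-1}$. It violates the rank condition, and we show that $\Phi_\alpha(\mathcal W)$ satisfies it.

The last $K-2$ columns decouple and are unchanged, so we consider $Q=[q_1,q_2]$. Write $Q'=CQ\Gamma$, where $\Gamma=A^{-1}S$. The projections onto $\mathcal V$ of the two columns in (2) are
$$
\bigl((1-\alpha)u+\alpha\Gamma_{11}Cu\bigr)/\sqrt2\qquad\text{and}\qquad\alpha\Gamma_{12}Cu/\sqrt2 .
$$
The vectors $u$ and $Cu$ are independent, so it suffices to show $\Gamma_{12}\ne0$.

Suppose $\Gamma_{12}=0$. Then $\Gamma_{11}$ and $\Gamma_{22}$ are the eigenvalues of a product of two positive definite matrices, so they are positive. Direct calculation gives
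$$
A_{12}=b/\sqrt2,\qquad A_{22}=a,\qquad q_1^\top C^2q_2=2aA_{12},\qquad q_2^\top C^2q_2=a^2+b^2 .
$$
Orthogonality of the columns of $Q'$ and symmetry of $A\Gamma=S$ now give
$$
2aA_{12}\Gamma_{11}+(a^2+b^2)\Gamma_{21}=0,\qquad A_{12}\Gamma_{22}=A_{12}\Gamma_{11}+a\Gamma_{21}.
$$
Hence $\Gamma_{22}=\Gamma_{11}(b^2-a^2)/(a^2+b^2)\le0$, a contradiction.

*Orientation.* Replacing $Q$ by $Q\Omega$, with $\Omega$ orthogonal, replaces $Q'$ by $Q'\Omega$. So the basis in (2) defines a continuous update of *oriented* subspaces. It fixes both orientations $\mathcal V_\pm$ of $\mathcal V$.

The set $\{\vartheta<\pi/4\}$ has two connected components in the oriented Grassmann manifold. By Theorem 1 and continuity, each is mapped into itself and attracted to its center. The basins of $\mathcal V_+$ and $\mathcal V_-$ are therefore open and disjoint.

Each set $\mathcal O_\pm=\{\pm\det(V_K^\top Q)>0\}$ is connected, since graph coordinates over $\mathcal V$ identify it with $\mathbb R^d$. Suppose that every start satisfying the rank condition converges to $\mathcal V$. Then $\mathcal O_\pm$ lies in the basin of $\mathcal V_\pm$.

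By the previous step, $\Phi_\alpha(\mathcal W)$ lies in $\mathcal O_+$ or $\mathcal O_-$, so a whole neighborhood of $\mathcal W$ lies in one basin. But perturbing $q_2$ by small multiples of $\pm(v_1-v_K)$ gives points of both $\mathcal O_+$ and $\mathcal O_-$. This is a contradiction. $\square$

For general spectra, "almost every start" in Theorem 2 thus cannot be replaced by the rank condition. The two exceptional families include $K=1$ and every covariance consisting of a rank-$K$ signal plus white noise. For them, (6) and (12) give the conclusion of Theorem 2(b) with the explicit waiting time
$$
t_0=\Bigl\lceil\frac{K\log(1+2NK/\delta^2)}{\alpha(1-\mu)}\Bigr\rceil .
$$

### 4.4 Tracking

We now let the covariance move (Q4). Fix $\mu\in(0,1)$, and let $C_t\succeq0$ satisfy $\lambda_K(C_t)>0$ and $\lambda_{K+1}(C_t)\le\mu\lambda_K(C_t)$. Assume that consecutive leading eigenspaces $\mathcal V_t$ are at distance at most $\beta$. The gap and drift assumptions of Ouyang et al. (2026, Proposition 2) imply this with their value of $\beta$.

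Round $t$ applies the update for $C_t$ to $\mathcal U_t$. In this subsection, $\vartheta_t$ denotes the distance from $\mathcal U_t$ to $\mathcal V_t$, measured before that update. Put $\gamma=(1-\mu)/(1+\mu)$.

**Proposition 4 (Exact worst-case lag).** *Suppose that either*

*(i) $\vartheta_0\le\pi/4$ and $\beta\le\phi(\arctan\gamma)$, or*

*(ii) $\alpha\ge1/2$, $\mu\tan^2\vartheta_0\le1$, and $\beta\le\phi(\arcsin\gamma)$.*

*Then the bound assumed for $\vartheta_0$ holds for every $\vartheta_t$, and*
$$
\limsup_{t\to\infty}\vartheta_t\le\vartheta_*=\frac12\Bigl(\omega+\arcsin\frac{\sin\omega}\gamma\Bigr),\qquad \omega=\phi^{-1}(\beta).
$$
*A uniformly rotating covariance attains this bound. For every $\alpha$, if $\beta>\phi(\arcsin\gamma)$, the accumulated lag behind that covariance grows without bound.*

**Proof.** Let $\bar\vartheta=\pi/4$ in case (i), and $\bar\vartheta=\arctan\mu^{-1/2}$ in case (ii). The relation $\tan b=\mu\tan a$ is equivalent to
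$$
\sin(a-b)=\gamma\sin(a+b). \tag{13}
$$
Hence $a-h(a)=\phi(a-b)$ is strictly increasing on $[0,\bar\vartheta]$. Its value at $\bar\vartheta$ is the assumed bound on $\beta$.

It follows that $a\mapsto h(a)+\beta$ is a continuous nondecreasing map of $[0,\bar\vartheta]$ into itself with a unique fixed point, to which all its orbits converge. At the fixed point $a-b=\omega$, so (13) gives $a=\vartheta_*$. Theorem 1 and the triangle inequality give $\vartheta_{t+1}\le h(\vartheta_t)+\beta$, which proves the upper bounds.

For equality, take $\lambda_{K+1}=\mu\lambda_K$ and the extremal start from Theorem 1. In each round, rotate $v_K$ and $v_{K+1}$ in their plane by $\beta$, away from the iterate. Then $\vartheta_{t+1}=h(\vartheta_t)+\beta$ exactly. By (13), no update in this plane turns the iterate by more than $\phi(\arcsin\gamma)$, which proves the last claim. $\square$

For $\alpha\ge1/2$, the critical drift is therefore exactly $\phi(\arcsin\gamma)$. For smaller $\alpha$, the sufficient and necessary thresholds differ by a factor $1+O(\gamma^2)$ as $\gamma\to0$. For slow drift, $\vartheta_*=\beta/(1-\rho)+O(\beta^3)$, so the first-order estimate of Ouyang et al. (2026) has the optimal constant.

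## 5 Conclusion

The aligned, damped update converges to the POD subspace from almost every start, with exactly the factor predicted by its linearization. Within $\pi/4$ of that subspace, its worst case is planar in every dimension, and this also determines the worst-case tracking lag. Damping does change which starts fail: the rank condition remains sufficient only when one of the two spectral blocks is constant.

**Limitations and future work.** The constant $M$ in Theorem 2 comes from compactness. Our fully explicit bounds for random starts require either an undamped initialization or one of the spectra in Theorem 3. We do not know whether $M$ is polynomial in $N$ and $1/(1-\mu)$ in general. The radius of monotone decrease is determined only up to a constant factor. Proposition 4 treats the covariance sequence as given, so it does not prove convergence of the jointly trained nonlinear map.

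## AI Use Statement

The statements, proofs, and text of this paper were produced by an AI system. They have not been formally verified.

## Reproducibility Statement

No result relies on numerical computation. Section 3 gives the assumptions, and Section 4 and the two appendices contain the proofs.

## References

P.-A. Absil, R. Mahony, and B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. *SIAM Journal on Optimization*, 16(2):531–547, 2005.

F. Alimisis and B. Vandereycken. Geodesic convexity of the symmetric eigenvalue problem and convergence of Riemannian steepest descent. arXiv:2209.03480, 2022.

E. Andruchow and G. Larotonda. The rectifiable distance in the unitary Fredholm group. *Studia Mathematica*, 196, 2010. arXiv:0812.4475.

R. Bhatia. *Matrix Analysis*. Springer, 1997.

D. Cordero-Erausquin, R. J. McCann, and M. Schmuckenschläger. A Riemannian interpolation inequality à la Borell, Brascamp and Lieb. *Inventiones Mathematicae*, 146:219–257, 2001.

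K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, volume 1, 2001.

S. S. Du, C. Jin, J. D. Lee, M. I. Jordan, B. Póczos, and A. Singh. Gradient descent can take exponential time to escape saddle points. arXiv:1705.10412, 2017.

A. Edelman. Eigenvalues and condition numbers of random matrices. *SIAM Journal on Matrix Analysis and Applications*, 9(4):543–560, 1988.

G. H. Golub and C. F. Van Loan. *Matrix Computations*. Johns Hopkins University Press, 4th edition, 2013.

Y. Hua, Y. Xiang, T. Chen, K. Abed-Meraim, and Y. Miao. A new look at the power method for fast subspace tracking. *Digital Signal Processing*, 9(4):297–314, 1999.

C. Jin, R. Ge, P. Netrapalli, S. M. Kakade, and M. I. Jordan. How to escape saddle points efficiently. In *International Conference on Machine Learning*, 2017.

J. D. Lee, M. Simchowitz, M. I. Jordan, and B. Recht. Gradient descent converges to minimizers. arXiv:1602.04915, 2016.

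Y. Miao and Y. Hua. Fast subspace tracking and neural network learning by a novel information criterion. *IEEE Transactions on Signal Processing*, 46(7):1967–1979, 1998.

M. Miglioli. Circumcenters in Finsler unitary groups. arXiv:2108.05031, 2021.

A. Ouyang, H. Ke, and Q. Wang. OPINE: Orthogonal projection in invertible nonlinear embeddings for turbulent flows. arXiv:2611.00216, 2026.

X. Wang, J. Hu, and H.-T. Wai. Incremental aggregation on the Grassmannian for asynchronous eigenspace computation. arXiv:2608.04406, 2026.

## Appendix A: The Midpoint of Two Aligned Bases

This appendix proves the estimate used for long chords in Theorem 1.

**Lemma 5 (Midpoint bound).** *Let $Q$ and $Q'$ be orthonormal bases of $K$-dimensional subspaces, with $S=Q^\top Q'$ symmetric positive definite. Suppose that their spans are within distances $a$ and $b$ of $\mathcal V$, where $a+b\le\pi/2$. Then $\mathcal M=\operatorname{span}(Q+Q')$ satisfies $\vartheta(\mathcal M)\le(a+b)/2$.*

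**Proof.** *Reflections.* Let $H=2QQ^\top-I$, $H'=2Q'Q'^\top-I$, and $J=2V_KV_K^\top-I$. We have $JH+HJ=2I-(J-H)^2$ and $\|J-H\|\le2\sin a$, and similarly for $H'$. Hence
$$
JH+HJ\succeq2\cos(2a)\,I,\qquad JH'+H'J\succeq2\cos(2b)\,I. \tag{14}
$$

The symmetric matrix $\frac12(H+H')$ sends $Q\pm Q'$ to $\pm(Q\pm Q')S$, and it equals $-I$ on the vectors orthogonal to both bases. Since $(Q+Q')^\top(Q-Q')=0$, it preserves $\mathcal M$ and $\mathcal M^\perp$. It is positive definite on the first and negative definite on the second. In contrast,
$$
H-H'=(Q+Q')(Q-Q')^\top+(Q-Q')(Q+Q')^\top
$$
maps each of these two spaces into the other.

*Reduction to a plane.* Let $\theta=\vartheta(\mathcal M)$, which we may assume is positive. There are unit vectors $y\in\mathcal M$ and $z\in\mathcal M^\perp$ with
$$
Jy=y\cos2\theta+z\sin2\theta,\qquad Jz=y\sin2\theta-z\cos2\theta .
$$
For $\theta<\pi/2$, take $y$ to minimize $y^\top Jy$ on the unit sphere of $\mathcal M$. The first equation then defines $z$, and the second follows from $J^2=I$. For $\theta=\pi/2$, take $y\in\mathcal M\cap\mathcal V^\perp$ and $z\in\mathcal M^\perp\cap\mathcal V$.

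In the basis $(y,z)$, the compressions of $H$ and $H'$ have the form
$$
\begin{pmatrix}p_1&q\\q&-p_2\end{pmatrix},\qquad\begin{pmatrix}p_1&-q\\-q&-p_2\end{pmatrix},\qquad p_1,p_2>0 .
$$
Let $p=(p_1+p_2)/2$. The two eigenvalues of either compression lie in $[-1,1]$ and differ by $2\sqrt{p^2+q^2}$, so $p^2+q^2\le1$. Taking the trace of (14) over this $J$-invariant plane gives
$$
p\cos2\theta+q\sin2\theta\ge\cos2a,\qquad p\cos2\theta-q\sin2\theta\ge\cos2b .
$$

*The scalar inequality.* Since $\cos2a+\cos2b\ge0$, adding the two inequalities shows that $\cos2\theta\ge0$. We may therefore increase $p$ to $\sqrt{1-q^2}$ in both. Writing $q=\sin\chi$ with $|\chi|<\pi/2$, we obtain
$$
\cos(2\theta-\chi)\ge\cos2a,\qquad\cos(2\theta+\chi)\ge\cos2b .
$$
Both arguments lie in $[-\pi,\pi]$. Hence $2\theta-\chi\le2a$ and $2\theta+\chi\le2b$, and their sum is the claim. $\square$

## Appendix B: Volume Distortion of the Update

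This appendix computes the derivative of the update and proves the density bound used in Theorem 2. The bound does not depend on $C$.

**Lemma 6 (Volume bound).** *For $\alpha\in(0,1)$ and every Borel set $\mathcal E$ of subspaces,*
$$
\nu\bigl(\Phi_\alpha^{-1}(\mathcal E)\bigr)\le(1-\alpha)^{-2d}\,\nu(\mathcal E).
$$
*If $C\succ0$, then $\Phi_\alpha$ is a diffeomorphism of the Grassmann manifold.*

**Proof.** *Derivative.* Fix $\mathcal U\in\mathcal D$. Move it in the direction $E$ by using the frame
$$
[Q,Q_\perp]\exp\begin{pmatrix}0&-sE^\top\\sE&0\end{pmatrix}.
$$
Suppose that a subspace has graph coordinate $X(s)$ in this moving frame. Its coordinate in the fixed frame is $(X(s)+sE)(I-sE^\top X(s))^{-1}+O(s^2)$. The derivative of this coordinate at $s=0$ is $\dot X+\mathcal J_XE$, where
$$
\mathcal J_XE=E+XE^\top X .
$$

Put $A_\perp=Q_\perp^\top CQ_\perp$. The fixed-frame coordinate of $C\mathcal U(s)$ is $(ZA+sA_\perp E)(A+sAZ^\top E)^{-1}+O(s^2)$, and its derivative is
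$$
\mathcal LE=(A_\perp-ZAZ^\top)EA^{-1}.
$$
The first factor is a Schur complement of $C$, so $\mathcal L$ is symmetric positive semidefinite in the Frobenius inner product. Comparing the two frames gives $\dot Z=\mathcal LE-\mathcal J_ZE$.

Now let $X=ZD$, and let $\mathcal F$ be the derivative of the map $Z\mapsto ZD$. By (4), the derivative of $\Phi_\alpha$ in the fixed frame is
$$
\mathcal J_X+\mathcal F(\mathcal L-\mathcal J_Z). \tag{15}
$$
This formula holds for all $\alpha\in[0,1]$. At $Z=0$, it reduces to $I+\alpha(\mathcal L-I)$.

The Riemannian length of a variation $E$ of the graph coordinate $X$ is the Frobenius norm of
$$
\mathcal SE=(I+XX^\top)^{-1/2}E(I+X^\top X)^{-1/2}.
$$
The Jacobian of $\Phi_\alpha$ with respect to $\nu$ is therefore $|\det(\mathcal P\mathcal L+\mathcal N)|$, where
$$
\mathcal P=\mathcal S\mathcal F,\qquad\mathcal N=\mathcal S(\mathcal J_X-\mathcal F\mathcal J_Z).
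$$

*Diagonalization.* Choose the frames so that $Z$ is rectangular diagonal, with entries $\tan\omega_i$ for $i\le k=\min(K,N-K)$. Let $e_{ij}$ denote the matrix units. We use the following orthogonal basis, attaching a pair of angles $(a,b)$ to each element:

- $e_{ij}+e_{ji}$ for $i\le j\le k$, with $(a,b)=(\omega_i,\omega_j)$;
- $e_{ij}-e_{ji}$ for $i<j\le k$, with $(a,b)=(\omega_i,-\omega_j)$;
- $e_{ij}$ for $\max(i,j)>k$, with $(a,b)=(\omega_{\min(i,j)},0)$.

Each element is an eigenvector of $\mathcal J_Z$, $\mathcal J_X$, $\mathcal S$, and $\mathcal F$, with respective eigenvalues
$$
1+\tan a\tan b,\qquad1+\tan\phi(a)\tan\phi(b),\qquad\cos\phi(a)\cos\phi(b),\qquad\frac{\tan\phi(a)-\tan\phi(b)}{\tan a-\tan b}.
$$
Quotients are read as limits when $a=b$. The first three formulas are immediate. The last follows from the Daleckii–Krein formula: in an eigenbasis of a symmetric matrix, the derivative of a $C^1$ matrix function acts entrywise by first divided differences (Bhatia, 1997, Section V.3). We apply it to the odd function $\tan\circ\,\phi\circ\arctan$ and the matrix $\left(\begin{smallmatrix}0&Z^\top\\Z&0\end{smallmatrix}\right)$.

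By (5), $\mathcal P$ is positive definite. With $\psi=\phi(a)-\phi(b)$, the corresponding eigenvalue of $\mathcal N$ is
$$
\cos\psi-\sin\psi\cot(a-b)=\frac{\sin(a-b-\psi)}{\sin(a-b)}.
$$
Again by (5), $a-b-\psi=\tau(a-b)$ for some $\tau\in[(1-\alpha)^2,1]$. Since $|a-b|<\pi$ and the sine is concave on $[0,\pi]$, this eigenvalue is at least $(1-\alpha)^2$.

The operators $\mathcal P$ and $\mathcal N$ commute, so $\mathcal P^{-1}\mathcal N$ is symmetric positive definite. As $\mathcal L\succeq0$,
$$
\det(\mathcal P\mathcal L+\mathcal N)=\det\mathcal P\,\det(\mathcal L+\mathcal P^{-1}\mathcal N)\ge\det\mathcal N\ge(1-\alpha)^{2d}.
$$

*Injectivity.* If $C\succ0$, then $\mathcal D$ is the whole Grassmann manifold, which is compact and connected. The local diffeomorphism $\Phi_\alpha$ is thus a covering map. It is homotopic to the identity $\Phi_0$, so it is surjective on the fundamental group and has one sheet. The change-of-variables formula now gives the volume bound.

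*Singular covariances.* The updates for $C+\eta I$ converge pointwise on $\mathcal D$ to the update for $C$ as $\eta\downarrow0$. Fatou's lemma gives the bound for open sets $\mathcal E$, and outer regularity of $\nu$ extends it to Borel sets. $\square$
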